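# Optimizing Dynamic Treatment Regimes under Fading Carryover: Subpolynomial Bayesian Regret for Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A dose keeps acting after the decision epoch in which it is given. Bandit models of treatment usually neglect this carryover on the grounds that it fades. We keep it, and model the reward as a Gaussian process indexed by the entire treatment history, with geometrically fading memory. Admissible treatments vary according to a known finite-state protocol, and regret is measured against the best admissible treatment sequence. In this model the information gain and the worst-case regret can both grow polynomially in the horizon $T$, with exponents close to one when the decay is slow. We prove that a variant of GP-UCB nevertheless has Bayesian regret $\exp(O((\log T)^{1-\delta}))=T^{o(1)}$, for every finite treatment set and every decay rate. The proof shows that near-optimal treatment patterns are subexponential in number, and that near-ties between regimes at accuracy $\varepsilon$ have probability at most $\varepsilon^{1-o(1)}$.

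## 1. Introduction

Chronic diseases are managed by repeated treatment of the same patient. Residual drug, tolerance and interactions between successive doses make each outcome depend on earlier decisions. The object to be optimized is therefore a whole sequence of treatments.

Celik & Tekin (2021) model insulin dosing as a volatile contextual Gaussian process (GP) bandit. Building on Srinivas et al. (2012) and Krause & Ong (2011), they prove a regret bound $\tilde O(\sqrt{T\gamma_T^{vol}})$, where $\gamma_T^{vol}$ is the maximum information gain over admissible sequences. They argue that bandit methods suit problems in which the effect of a treatment decays between decisions. Their theorem, however, compares treatments one round at a time, and so ignores the effect of a dose on later rewards. We ask what it costs to learn the best *regime* when that effect decays but never vanishes.

**Modeling carryover as a GP on histories.** We let the treatment given $n$ rounds ago have an effect of order $\theta^n$, where $0<\theta<1$, and let it interact with all later treatments. With $K$ treatments, there are about $\varepsilon^{-d}$ histories to distinguish at accuracy $\varepsilon$, where
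$$d=\log K/\log(1/\theta).$$
An information-type bound is then no better than $T^{(d+1)/(d+2)}$. For 301 doses and $\theta=0.1$, this is about $T^{0.78}$.

**Contribution and comparison with related works.** We prove that the Bayesian regret is $T^{o(1)}$ for every $K$ and $\theta$ (Theorem 1). For finitely many arms with no carryover, the classical Bayesian rate is $\log^2T$ (Lai, 1987; Atsidakou et al., 2023). Thus infinite, nonparametric, geometrically fading memory leaves the regret exponent at zero.

Earlier models with history-dependent rewards include recovering bandits (Pike-Burke & Grünewälder, 2019), tallying bandits (Malik et al., 2022), and parametric bandits with finite memory (Clerici et al., 2024; Ann et al., 2026). Ortner (2010) obtains logarithmic regret in finite deterministic decision processes by following optimistic cycles, an idea that our algorithm borrows. His bound depends on the number of transitions and on the gap between the two best cycles. With infinite memory, the first quantity is infinite and the second is zero.

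*Table 1. Comparison with related bandit models.*

| Work | Dependence on past treatments | Regret |
|---|---|---|
| Lai (1987) | None | $\Theta(\log^2T)$, Bayesian |
| Celik & Tekin (2021) | None | $\tilde O(\sqrt{T\gamma_T^{vol}})$ |
| Pike-Burke & Grünewälder (2019) | Time since last use | $\tilde O(\sqrt T)$, Bayesian, finite lookahead |
| Malik et al. (2022) | Counts in a finite window | $\tilde O(\sqrt T)$ |
| Ortner (2010) | Finite state | $O(\log T)$, gap-dependent |
| This work | Entire history, fading | $T^{o(1)}$, Bayesian, no gap assumption |

A second related literature is ergodic optimization. Hunt & Ott (1996) conjectured that optimal orbits of chaotic systems are periodic with probability one. Contreras (2016) proved topological genericity for Lipschitz functions over expanding maps. Bochi & Zhang (2016) and Ding et al. (2024) proved probabilistic versions for superexponentially fading memory, by studying random cycle weights on de Bruijn graphs. We adopt this viewpoint. Gao et al. (2025) treated analytic expanding circle maps.

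The closest result is due to Hao et al. (2026), who proved that periodic optimization is prevalent among Lipschitz functions on subshifts of finite type. We claim no priority for almost-sure periodicity. We compare only with their main statement, and their proof may share ingredients with Section 4.3. Almost-sure periodicity does not bound Bayesian regret, because a near-tie at accuracy $\varepsilon$ can cost $1/\varepsilon$ for each competing treatment pattern. We need the probability of a near-tie to be at most $\varepsilon^{1-o(1)}$ and the number of competitors to be $\varepsilon^{-o(1)}$. Theorem 2 provides both estimates.

## 2. Problem Formulation

Let $S$ and $Z$ be finite sets of treatments and contexts. In context $z$, the admissible treatments form a nonempty set $S(z)\subseteq S$. Giving $s$ in context $z$ leads to a known next context $\phi(s,z)$. A context can record, for example, the time of day, the previous dose, or the time since the last injection.

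Regard $X=\{(s,z):s\in S(z)\}$ as the edge set of a directed multigraph on $Z$. We assume that this graph is strongly connected and that $K=|X|\ge2$.

A *word* is a finite path in the graph, and $W_n$ is the set of words of length $n$. Subwords are always contiguous. A *history* $\omega$ is a left-infinite path, and $\omega|n$ denotes its last $n$ letters. For each word $w$, fix a history $\hat w$ ending in $w$. For a function $f$ on histories, put
$$\operatorname{var}_nf=\sup\{|f(\omega)-f(\omega')|:\omega|n=\omega'|n\}.$$

The reward function is drawn from the known GP prior
$$f(\omega)=g(\omega)+a\sum_{n\ge1}\theta^n\xi(\omega|n),\tag{1}$$
where $a>0$, $0<\theta<1$, and the variables $\xi(w)$, one per nonempty word, are independent standard Gaussians. The process $g$ is any GP with continuous paths, independent of $\xi$, such that for some constant $A$,
$$\mathbb E\,g(\omega)^2\le A^2,\qquad \mathbb E(g(\omega)-g(\omega'))^2\le A^2\theta^{2n}\quad\text{if }\omega|n=\omega'|n.$$
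For example, $g$ may be zero, or have a Matérn-5/2 kernel in the drug on board $\sum_j\theta^js_{t-j}$. It need not be centered. The series in (1) gives each treatment pattern its own effect, and the amplitude $a$ may be arbitrarily small.

The initial history $\omega_0$ is known. In round $t$, the learner chooses an admissible $x_t=(s_t,z_t)$, forming $\omega_t=\omega_{t-1}x_t$. It observes $y_t=f(\omega_t)+\epsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. For a word $w$ that can follow $\omega$, let
$$F(\omega,w)=\sum_{i=1}^{|w|}f(\omega w_1\cdots w_i).$$
The regret against the best admissible sequence is
$$R_T=\max_{|w|=T}F(\omega_0,w)-\sum_{t=1}^Tf(\omega_t).$$

A *periodic regime* $O$ is a periodic bi-infinite path, considered up to shifts. Let $\bar f(O)$ be the average of $f$ over its histories, and let $\nu_n^O$ be its vector of $n$-word frequencies.

For $n\ge2$ and $E\subseteq W_n$, the graph $\mathcal G(E)$ has one edge for each $w\in E$, directed from the first $n-1$ letters of $w$ to its last $n-1$ letters. A *cycle* is a closed walk without repeated vertices. We identify a cycle with the periodic regime that it spells.

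Constants $c,C>0$ may change from line to line. They depend only on the graph and on $\theta,a,A,\sigma$. "Large" means larger than such a constant.

## 3. Cyclic GP-UCB Algorithm

Let $n_T\ge2$ be the least integer with $\theta^{n_T}\le T^{-2}$. Put $\beta=2\log(K^{n_T}T^4)$ and $w_t=\omega_t|n_T$. The algorithm selects an optimistic periodic regime and follows it until it has accumulated one unit of posterior standard deviation.

**Algorithm 1 (Cyclic GP-UCB).** Run the following episodes $e=1,2,\dots$, stopping after $T$ rounds.

1. Compute the posterior mean $\mu_e$ and standard deviation $\sigma_e$ of $f$ from all past observations.
2. Give each $w\in W_{n_T}$ the index $\mathrm{ucb}_e(w)=\mu_e(\hat w)+\beta^{1/2}\sigma_e(\hat w)$.
3. Choose a cycle $O_e$ of $\mathcal G(W_{n_T})$ with the largest mean index.
4. If the last $n_T$ letters do not form an edge of $O_e$, steer to such an edge in at most $n_T+|Z|$ rounds.
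5. Follow $O_e$ until the widths $\psi_t=\sigma_e(\hat w_t)$ collected in this step sum to at least $1$.

Rounds in step 5 are called *regular*.

**Remark 1.** The number $K^{n_T}$ is polynomial in $T$, and step 3 is a maximum mean cycle problem (Karp, 1978). Given evaluations of the prior mean and kernel, the algorithm uses polynomially many arithmetic operations in $T$.

## 4. Theoretical Analysis

### 4.1. Main Regret Bound

**Theorem 1.** *There are constants $C,\delta>0$ such that, for all $T\ge3$, Cyclic GP-UCB satisfies*
$$\mathbb E R_T\le\exp\big(C(\log T)^{1-\delta}\big).$$
*Moreover, there is an almost surely finite random variable $C_f$, determined by $(g,\xi)$ and not depending on $T$, such that*
$$\Pr\{R_T\le C_f(\log T)^C\}\ge1-2T^{-3}.$$

The following standard calculations show that Theorem 1 cannot come from a maximum information gain bound or from regularity alone. Here $\gamma_T^{vol}$ is the maximum, over admissible sequences, of $\frac12\log\det(I+\sigma^{-2}\Sigma)$, where $\Sigma$ is the prior covariance of $(f(\omega_t))_{t\le T}$.

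**Proposition 1.** *Suppose that there is one context, $g=0$, and $T$ is large. Then $\gamma_T^{vol}\ge cT^{d/(d+2)}$. Also, every policy has expected regret at least $cT^{(d+1)/(d+2)}/\log T$ on some deterministic $f$ satisfying $\operatorname{var}_jf\le\theta^j$ for all $j$.*

*Proof.* Take the least $n$ with $K^n\theta^{-2n}\ge T$. Repeating a de Bruijn cycle visits each $n$-word at least $T/(2K^n)$ times. The covariance of $f$ dominates that of the $n$th term in (1), so
$$\gamma_T^{vol}\ge\tfrac12K^n\log(1+c\theta^{2n}T/K^n)\ge cK^n.$$

Under $f=0$, some $w\in W_n$ is visited at most $T/K^n$ times in expectation. The probability of more than $T/(2n)$ visits is thus $o(1)$. The divergence from this model to $f=\theta^n\mathbf 1\{\omega|n=w\}$ is at most $1/(2\sigma^2)$. By the Bretagnolle–Huber inequality, under the latter model there are at most $T/(2n)$ visits with probability at least $c$. Repeating $w$ earns at least $\theta^n\lfloor T/n\rfloor$, so the expected regret is at least $c\theta^nT/n$. ∎

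### 4.2. Near-Optimal Treatment Words

Let $\lambda=\sup_O\bar f(O)$, and let $f_n$ be (1) with the series truncated after $n$ terms. The first lemma is the standard sub-action construction, often called Mañé's lemma (see Contreras et al., 2001).

**Lemma 1.** *There are a function $u\ge0$ on histories and a random variable $B\ge1$, with $\Pr(B>b)\le Ce^{-cb^2}$, such that*
$$\Delta(\omega x):=\lambda-f(\omega x)+u(\omega)-u(\omega x)\ge0.$$
*The supremum norms of $f,u,\Delta$ are at most $B$. For $n\ge1$, each of*
$$\sum_{i\ge n}\operatorname{var}_if,\qquad\operatorname{var}_nu,\qquad\operatorname{var}_n\Delta,\qquad\|f-f_n\|_\infty$$
*is at most $Bn\theta^n$.*

*Proof.* If $w\in W_{n+1}$ has suffix $w'\in W_n$, then $f(\hat w)-f(\widehat{w'})$ is Gaussian with second moment at most $C\theta^{2n}$. A union bound gives a variable $B_0\ge1$ with Gaussian tails such that all these increments are at most $B_0n\theta^n$ in absolute value, all $|\xi(w)|\le B_0|w|$, and $|f(\hat x)|\le B_0$ for all letters $x$. Summation gives the assertions about $f$ and $f_n$ with $B=CB_0$.

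Changing $\omega$ changes $F(\omega,w)$ by at most $\sum_{i\ge1}\operatorname{var}_if$. If $\omega|n$ is preserved, the change is at most $\sum_{i>n}\operatorname{var}_if$. Every word can be closed into a loop with fewer than $|Z|$ further letters. Comparing with the resulting periodic regime gives $F(\omega,w)\le|w|\lambda+CB_0$.

Define $u(\omega)=\sup_w[F(\omega,w)-|w|\lambda]$, allowing the empty word. Then $0\le u\le CB_0$ and $\operatorname{var}_nu\le\sum_{i>n}\operatorname{var}_if$. Restricting to words that begin with $x$ gives $\Delta(\omega x)\ge0$. The bounds on $\Delta$ follow after enlarging $C$. ∎

Telescoping gives
$$\sum_{i=1}^{|w|}\Delta(\omega w_1\cdots w_i)=|w|\lambda-F(\omega,w)+u(\omega)-u(\omega w).\tag{2}$$
In particular, the average of $\Delta$ over a periodic regime $O$ is $\lambda-\bar f(O)$, and
$$R_T\le D+B,\qquad D:=\sum_{t=1}^T\Delta(\omega_t).\tag{3}$$

For $N\ge2$, let $L^N$ be the set of words $w$ for which some history $\omega$ satisfies
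$$\Delta(\omega w_1\cdots w_i)\le\theta^N\qquad(1\le i\le|w|).$$
This set is closed under taking subwords. Put
$$L_n^N=L^N\cap W_n,\qquad Q_N=\max_{n\le N}|L_n^N|.$$
Say that $f$ is *locked at depth $N$* if $\mathcal G(L_N^N)$ has at most one cycle. Let $N^*$ be the least such depth.

**Theorem 2.** *There are constants $c,C>0$ and $\delta\in(0,1/3)$ such that, for all $N\ge2$,*

1. $\Pr\{\log Q_N>CN^{1-\delta}\}\le Ce^{-cN^2}$;
2. $\Pr\{N^*>N\}\le\theta^N\exp(CN^{1-\delta})$.

### 4.3. Proof of Theorem 2

It suffices to consider large $N$. We fix $N$ and write $L_n=L_n^N$.

**Lemma 2 (few near-optimal words).** *There is a constant $\kappa\in(0,1/3)$ such that, with $P=\exp(N^{1-3\kappa})$, the event $\mathcal A=\{B\le N,\ Q_N\le P\}$ has probability at least $1-Ce^{-cN^2}$.*

*Proof.* Choose an integer $M\ge2$ with $K\theta^{M-1}\le e^{-1}$. Put $q=2M+1$, $b_0=\lceil3\log N\rceil$ and $r=N^2$.

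Fix an integer $b\in[b_0,N/q]$ and words $U,V\in W_{Mb}$. For $Y\in W_b$ such that $UYV$ is a word, put $\Phi(Y)=F(\hat U,YV)$.

Suppose that $B\le N$ and that $UYV\in L^N$, with witnessing history $\omega$. Apply (2) to the history $\omega U$ and the word $YV$. Lemma 1 gives
$$\big|\Phi(Y)-[(M+1)b\lambda+u(\hat U)-u(\hat V)]\big|\le3N^2\theta^{Mb}+N\theta^N.$$
The bracket does not depend on $Y$. Hence the values of $\Phi$ on all such middle words lie within $\eta=8N^2\theta^{Mb}$ of one another.

Call $(Y_0,\dots,Y_r)$ *triangular* if $Y_i$ is not a subword of $UY_jV$ whenever $j<i$. For a fixed triangular sequence, $\Phi(Y_j)$ does not involve $\xi(Y_i)$ for $i>j$. It involves $\xi(Y_j)$ with coefficient at least $a\theta^b$. Condition on all other variables and reveal $\xi(Y_1),\dots,\xi(Y_r)$ in order. This gives
$$\Pr\{|\Phi(Y_i)-\Phi(Y_0)|\le\eta\text{ for all }i\}\le\big(\eta/(a\theta^b)\big)^r.$$

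There are at most $K^{N+rb}$ choices of $U,V,Y_0,\dots,Y_r$. The probability that this event occurs for some $b$ and some triangular choice is therefore at most
$$NK^N(8N^2e^{-b_0}/a)^r\le NK^Ne^{-N^2}.$$

Assume that it does not occur and that $B\le N$. If some pair $U,V$ had more than $rN$ middle words with $UYV\in L^N$, we could select a triangular sequence greedily, since each selected word excludes at most $N$ candidates. Consequently
$$|L_{qb}|\le N^3|L_{Mb}|^2\le N^3|L_b|^{q-1}\qquad(b_0\le b\le N/q).$$

Iteration gives $\log|L_{q^jb_0}|\le C(q-1)^j\log N$ whenever $q^jb_0\le N$. Any length $n\le N$ splits into a remainder shorter than $b_0$ and at most $q-1$ blocks of each length $q^jb_0$. Thus
$$\log Q_N\le CN^{\log(q-1)/\log q}\log N.$$
Choose $\kappa>0$ with $1-3\kappa>\log(q-1)/\log q$. ∎

The next three lemmas are deterministic. They show that failure to lock forces near-ties across almost all memory depths. The first is an entropy form of the short-cycle bound of Bressaud & Quas (2007).

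**Lemma 3.** *Let $\nu$ be a stationary law on paths. Let $H_n$ and $E_n$ be the entropy and support of its $n$-word marginal, and put $h_n=H_n-H_{n-1}$. For $n\ge2$, the length $p_n$ of a shortest cycle of $\mathcal G(E_n)$ satisfies*
$$\log p_n\le H_n\le\log|E_n|,\qquad p_n\le2en|E_n|e^{-nh_n}.$$

*Proof.* The marginal is a circulation, and hence a mixture of uniform distributions on cycles. All its atoms are at most $1/p_n$, which gives $H_n\ge\log p_n$.

Stationarity makes $h_n$ nonincreasing, so $nh_n\le H_n\le\log|E_n|$. This proves the last assertion if $p_n\le n$.

Otherwise, put $j=\lceil p_n/n\rceil-1\ge1$. The stationary Markov chain of order $n-1$ with the given marginal has entropy at least $jnh_n$ on words of length $jn$. Thus at least $e^{jnh_n}$ words of that length have all their $n$-subwords in $E_n$.

Cut each such word into $j$ blocks of length $n$. Write $w\to w'$ if $ww'$ is a word whose $n$-subwords all lie in $E_n$. A closed chain of at most $j$ arrows would give a closed walk shorter than $p_n$. The blocks are therefore distinct, and no arrow leads from a later block to an earlier one. The set of blocks thus determines their order, and
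$$e^{jnh_n}\le\binom{|E_n|}{j}\le(e|E_n|/j)^j.$$
Now use $p_n\le2jn$. ∎

Call an integer interval $[m,n]\subseteq[2,N]$ *split* if $\mathcal G(L_n)$ has two cycles with different $m$-word frequencies. Write $|I|$ for the number of integers in an interval $I$, and put $J=\lceil1/\kappa\rceil+2$.

**Lemma 4.** *Suppose that $f$ is not locked at depth $N$. Every interval $I\subseteq[N^{1-\kappa},N]$ with $1\le|I|\le N^{1-2\kappa}$ contains a split interval of size at least $|I|/J$.*

*Proof.* Put $\ell=\lfloor(|I|-1)/J\rfloor$ and $n_i=\min I+i\ell$ for $0\le i\le J$. Each $[n_i,n_{i+1}]$ has size at least $|I|/J$. Suppose that none is split.

Let $\nu$ be the average of the stationary laws of two distinct cycles of $\mathcal G(L_N)$. Write $H(i),h(i),E(i),p(i)$ for the quantities of Lemma 3 at length $n_i$. Then $E(i)\subseteq L_{n_i}$. The graph $\mathcal G(E(i))$ is not a single cycle, since it carries two distinct regimes.

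All cycles of $\mathcal G(E(i+1))$ have the same $n_i$-word frequencies. The marginal of $\nu$ is a mixture of these cycles, so their common frequencies are those of $\nu$. A shortest such cycle therefore traces a closed walk in $\mathcal G(E(i))$ that uses every edge. This walk is not a cycle, so it splits into two closed walks. Hence, for $0\le i<J$,
$$p(i+1)\ge2p(i),\qquad H(i)\le\log|E(i)|\le\log p(i+1)\le H(i+1).\tag{4}$$

For $1\le i<J$, Lemma 3 and (4) give
$$n_ih(i)\le\log(2eN)+H(i+1)-H(i-1)\le\log(2eN)+2\ell h(i-1).$$
Since $2\ell/n_0\le N^{-\kappa}\le1/2$ and $h(0)\le\log K$, iteration yields
$$h(J-2)\le N^{-\kappa(J-2)}\log K+2\log(2eN)/n_0.$$
Using (4) again,
$$\log2\le H(J)-H(J-2)\le2\ell h(J-2)\le N^{-2\kappa}\log K+2N^{-\kappa}\log(2eN).$$
This is false for large $N$. ∎

**Lemma 5.** *There is a constant $\delta\in(0,\kappa)$ with the following property. If $f$ is not locked at depth $N$, then there are at most $CN^{3\kappa-\delta}$ pairwise disjoint split intervals whose total size is at least $N-CN^{1-\delta}$.*

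*Proof.* Choose $\alpha\in(0,1)$ with $2^{1-\alpha}(1-1/J)^\alpha<1$, and put $\delta=\kappa(1-\alpha)$. Partition the integers in $[N^{1-\kappa},N]$ into at most $CN^{2\kappa}$ intervals of size at most $N^{1-2\kappa}$.

While some remaining interval $I$ has size at least $N^{1-3\kappa}$, remove a split interval from it using Lemma 4. The two remaining pieces, which may be empty, satisfy
$$|I'|^\alpha+|I''|^\alpha\le2^{1-\alpha}(1-1/J)^\alpha|I|^\alpha.$$
The sum of $|I|^\alpha$ over remaining intervals starts below $CN^{2\kappa+\alpha(1-2\kappa)}$. It drops by at least $cN^{\alpha(1-3\kappa)}$ at each removal. There are therefore at most $CN^{3\kappa-\delta}$ removals.

At the end, at most $CN^{3\kappa-\delta}$ intervals remain, each of size below $N^{1-3\kappa}$. Together with the integers below $N^{1-\kappa}$, they contain at most $CN^{1-\delta}$ integers. ∎

We now bound the probability of a near-tie. The argument is a Gaussian version of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006), arranged to avoid a factor $K^m$.

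Let $\mathcal O$ be the finite set of regimes with period at most $P$. Let $\mathcal F_n$ be generated by $g$ and the $\xi(w)$ with $|w|\le n$. Put $\varepsilon_n=4N^2\theta^n$. Let $\mathcal T(m,n)\in\mathcal F_n$ be the event that two regimes in $\mathcal O$, with different $m$-word frequencies, both come within $\varepsilon_n$ of maximizing $\bar f_n$ over $\mathcal O$.

**Lemma 6.** *For $2\le m\le n\le N$,*
$$\Pr(\mathcal T(m,n)\mid\mathcal F_{m-1})\le CN^3P^4\theta^{n-m}.$$

*Proof.* Condition on everything except $\xi=(\xi(w))_{w\in W_m}$. Then
$$\bar f_n(O)=b(O)+a\theta^m\langle\xi,\nu_m^O\rangle$$
for fixed numbers $b(O)$. For almost every $\xi$, all maximizers share one frequency vector $v(\xi)$. Its coordinate $v_w$ is nondecreasing in $\xi(w)$, as one sees by adding two optimality inequalities. Distinct frequencies differ by at least $P^{-2}$.

Put $\tau=2\varepsilon_nP^2/(a\theta^m)$. We may assume $\tau\le1$, since otherwise the claim is trivial.

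On $\mathcal T(m,n)$, there are an $\varepsilon_n$-optimal regime $O$ and a word $w$ with $\nu_m^O(w)\le v_w(\xi)-P^{-2}$. After $\xi(w)$ is lowered by $\tau$, the regime $O$ strictly beats every regime whose frequency of $w$ is at least $v_w(\xi)$. Writing $e_w$ for a coordinate vector, we obtain
$$\mathbf 1_{\mathcal T(m,n)}\le P^2\sum_w[v_w(\xi)-v_w(\xi-\tau e_w)].$$

By a Gaussian change of variables and $\sum_wv_w=1$, the expectation of the sum is
$$\sum_w\mathbb E\big[v_w(\xi)(1-e^{-\tau\xi(w)-\tau^2/2})\big]\le\tau\,\mathbb E\max_w\xi(w)+\tau^2/2\le C\tau\sqrt N.$$
Substituting the value of $\tau$ proves the lemma. ∎

*Completion of the proof of Theorem 2.* Part 1 follows from Lemma 2.

On $\mathcal A$, every cycle $O$ of $\mathcal G(L_n)$ has period at most $P$. Each of its histories shares its last $n$ letters with a history on which $\Delta\le\theta^N$. Therefore
$$\lambda-\bar f(O)\le\theta^N+N^2\theta^n\le2N^2\theta^n.$$
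Also $\|f-f_n\|_\infty\le N^2\theta^n$. Thus, on $\mathcal A$, the event $\mathcal T(m,n)$ occurs whenever $[m,n]$ is split.

For fixed disjoint intervals $I_i=[m_i,n_i]$, $1\le i\le k$, successive conditioning in Lemma 6 gives
$$\Pr\Big(\bigcap_i\mathcal T(m_i,n_i)\Big)\le(CN^3P^4)^k\,\theta^{\sum_i|I_i|}.$$
Let $k_0=\lceil CN^{3\kappa-\delta}\rceil$ be the bound from Lemma 5. There are at most $N^{2k_0}$ families of at most $k_0$ intervals. Hence
$$\Pr\{N^*>N\}\le\Pr(\mathcal A^c)+(CN^5P^4)^{k_0}\theta^{N-CN^{1-\delta}}.$$
Since $\log P=N^{1-3\kappa}$, this is at most $\theta^N\exp(CN^{1-\delta})$. ∎

### 4.4. Proof of Theorem 1

Theorem 2 shows that $N^*<\infty$ almost surely. Put $Q=\max_{2\le N\le N^*}Q_N$.

**Lemma 7.** *The graph $\mathcal G(L_{N^*}^{N^*})$ has exactly one cycle $O^*$. Every walk in it consists of one uninterrupted, possibly empty, run along $O^*$ and at most $Q$ other edges. Moreover, $\Delta=0$ on the histories of $O^*$.*

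*Proof.* An edge on a closed walk lies on a cycle. An edge on no cycle can therefore occur only once in a walk, and cannot occur between two edges of the same cycle.

The average of $\Delta\ge0$ over periodic regimes can be arbitrarily small. For every $\eta\in(0,\theta^{N^*}]$, there are thus arbitrarily long stretches on which $\Delta\le\eta$. They give arbitrarily long walks in the graph, so the cycle exists, and they contain arbitrarily long runs along it. Continuity gives $\Delta\le\eta$ on $O^*$. Let $\eta\to0$. ∎

Since $R_T\le2BT$, we may assume that $T$ is large. Write $\Lambda=\log T$. Let $\mathcal E$ be the event that $B\le\Lambda$ and
$$|f(\hat w)-\mu_e(\hat w)|\le\beta^{1/2}\sigma_e(\hat w)$$
for all episodes $e$ and all $w\in W_{n_T}$. The posterior after each round is Gaussian, so a union bound over rounds and words gives $\Pr(\mathcal E)\ge1-2T^{-3}$.

Call episode $e$ *exploratory* if $O_e\ne O^*$, and let $G$ be the number of exploratory episodes.

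**Lemma 8.** *On $\mathcal E$, we have $D\le C(G+1)\Lambda^2$.*

*Proof.* On $\mathcal E$, the indices have absolute value at most $C\Lambda$, and both $\operatorname{var}_{n_T}f$ and $\operatorname{var}_{n_T}\Delta$ are at most $1/T$.

Let $\lambda_e$ be the mean index of $O_e$. Every periodic regime traces a closed walk in $\mathcal G(W_{n_T})$, which decomposes into cycles. Hence $\lambda_e\ge\lambda-1/T$.

Any walk can be closed with at most $n_T+|Z|$ further edges, so the sum of $\mathrm{ucb}_e-\lambda_e$ along it is at most $C\Lambda^2$. A walk along $O_e$ can be completed to a whole number of laps, on which this sum is zero. Its own sum is therefore at least $-C\Lambda^2$. Over the regular rounds of one episode, it follows that
$$\sum_t(\lambda-f(\omega_t))\le C\Lambda^2+2\beta^{1/2}\sum_t\psi_t+2\le C\Lambda^2.$$
By (2), and since $\Delta\le\Lambda$ during steering, each episode contributes at most $C\Lambda^2$ to $D$.

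The non-exploratory episodes form at most $G+1$ maximal runs. Each run needs steering only at its start. In its regular rounds, $\Delta(\omega_t)\le1/T$ by Lemma 7. Adding these contributions proves the claim. ∎

**Lemma 9.** *On $\mathcal E$, we have $R_T\le(Q\Lambda)^C\theta^{-N^*}$.*

*Proof.* If $N^*>n_T$, then $\theta^{-N^*}\ge T^2$ and the claim is trivial. Assume $N^*\le n_T$. Let $\mathcal B$ be the set of regular rounds in exploratory episodes. The stopping rule gives
$$G-1\le\sum_{t\in\mathcal B}\psi_t.\tag{5}$$

*Small widths.* Suppose that $2Q+n_T$ consecutive regular rounds of an episode all have $\Delta\le\theta^{N^*}$. By Lemma 7, their letters contain a subword of $O^*$ of length at least $Q+n_T$. The period of $O^*$ is at most $Q$, so every $n_T$-subword of $O^*$ is an edge of $O_e$. This forces $O_e=O^*$.

Cutting each exploratory episode into blocks of that length now gives
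$$|\mathcal B|\le(2Q+n_T)(D\theta^{-N^*}+G)\le CQ\Lambda^3\theta^{-N^*}(G+1).$$
For a sufficiently small constant $c_1$, put
$$\eta_*=\max\{1/T,\ c_1\theta^{N^*}/(Q\Lambda^3)\}.$$
Rounds with $\psi_t\le\eta_*$ contribute at most $1+(G+1)/4$ to (5).

*Visits to one word.* Partition the remaining rounds into the sets
$$\mathcal B_\eta=\{t\in\mathcal B:\eta<\psi_t\le2\eta\},\qquad\eta=2^i\eta_*,\quad i\ge0.$$
The widths are bounded, so only $C\Lambda$ values of $\eta$ matter, all at most $C$.

Suppose that $j\ge1$ observed histories end in $v\in W_m$. The posterior variance at any history ending in $v$ is then at most $C_0\theta^{2m}+\sigma^2/j$, for a constant $C_0$. Indeed, posterior variance depends only on the design. For a fixed design, it is at most the mean squared error of the average of those $j$ observations.

Let $m\ge1$ be the least integer with $C_0\theta^{2m}\le\eta^2/2$. Then $m\le n_T$ and $\theta^m\ge c\eta$. Consider the last episode containing a round $t\in\mathcal B_\eta$ with $\omega_t|m=v$. Before that episode, $v$ was visited at most $2\sigma^2/\eta^2$ times. The episode itself has at most $1+1/\eta$ rounds in $\mathcal B_\eta$. Therefore
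$$\sum_{t\in\mathcal B_\eta:\ \omega_t|m=v}\psi_t\le C/\eta.\tag{6}$$

*Counting the relevant words.* Put
$$j_T=\lceil5\log\Lambda/\log(1/\theta)\rceil,\qquad n=\min\{N^*,m-j_T\}.$$
The bounds $\theta^m\ge c\eta$ and $\eta\ge\eta_*$ imply
$$\eta\theta^{-n}\le C\Lambda^{-5},\qquad K^{m-n}\le(Q\Lambda)^C.$$

Suppose that $n\ge2$. Call $t$ exceptional if $t<n$ or $\omega_t|n\notin L^n$. If $t\ge n$ is exceptional, one of the last $n$ rounds has $\Delta>\theta^n$. There are thus at most $n(1+D\theta^{-n})$ exceptional rounds. By Lemma 8, those in $\mathcal B_\eta$ contribute at most $C(G+1)\Lambda^{-2}$ to (5).

For all other rounds, $\omega_t|m$ takes at most $Q_nK^{m-n}\le(Q\Lambda)^C$ values. If $n<2$, declare no round exceptional and use $K^m\le K\cdot K^{m-n}$ instead. In either case, (6) bounds the nonexceptional contribution by $(Q\Lambda)^C\theta^{-N^*}$.

Summing over $\eta$, for large $T$ we obtain
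$$G-1\le1+\frac{G+1}{2}+(Q\Lambda)^C\theta^{-N^*}.$$
Hence $G\le(Q\Lambda)^C\theta^{-N^*}$. Lemma 8 and (3) finish the proof. ∎

*Completion of the proof of Theorem 1.* Lemma 9 gives the second assertion with $C_f=Q^C\theta^{-N^*}+CB$, where the last term covers bounded $T$.

For the first assertion, Cauchy–Schwarz gives
$$\mathbb E[R_T;\mathcal E^c]\le2T\,\mathbb E[B;\mathcal E^c]\le C.$$
Theorem 2 gives
$$\mathbb E[R_T;\mathcal E,\ N^*>n_T]\le2T\Lambda\,\theta^{n_T}e^{Cn_T^{1-\delta}}\le C.$$

Now fix $2\le N\le n_T$. Use part 1 of Theorem 2 at depths $n\ge N^{2/3}$, and the bound $Q_n\le K^n$ at smaller depths. This shows that $\max_{2\le n\le N}Q_n\le e^{CN^{1-\delta}}$, except with probability $CNe^{-cN^{4/3}}$. The maximum never exceeds $K^N$. By part 2 of Theorem 2,
$$
\begin{aligned}
\mathbb E[Q^C\theta^{-N};N^*=N]
&\le e^{CN^{1-\delta}}\theta^{-N}\Pr\{N^*\ge N\}+CNK^{CN}\theta^{-N}e^{-cN^{4/3}}\\
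&\le e^{CN^{1-\delta}}.
\end{aligned}
$$
Sum over $N\le n_T\le C\Lambda$ and apply Lemma 9. This yields $\mathbb ER_T\le\exp(C\Lambda^{1-\delta})$. ∎

## 5. Limitations and Future Research Directions

**Contexts.** Contexts and admissible sets follow a known finite-state rule. Unpredictable contexts, which Celik & Tekin (2021) allow in the absence of carryover, are not covered. Safety enters only through the admissible sets.

**Model mismatch.** The prior must be correct and must contain the series in (1). Proposition 1 shows that fading memory alone is insufficient.

**Rate.** The polynomial exponent of the regret is zero, but we do not know whether the expected regret is polylogarithmic. The constant $\delta$ in the proof is small, so the theorem makes no useful prediction at clinical sample sizes. We report no experiments.

## 6. Conclusion

We studied GP bandits in which each reward depends on the entire treatment history. Under the prior (1), an optimistic algorithm competes with the best admissible treatment sequence at Bayesian cost $T^{o(1)}$, for every geometric decay rate. Only subexponentially many treatment patterns remain competitive at each memory depth, and near-ties are rare enough to offset the cost of resolving them.
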